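# A Short Proof of Near-Bayesian Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Kolter and Ng (2009) that the Bayesian Exploration Bonus (BEB) algorithm is $\epsilon$-close to the optimal Bayesian policy on all but $O\big(\frac{|S||A|H^6}{\epsilon^2}\log\frac{|S||A|}{\delta}\big)$ time steps. Existing proofs pass through a set of known state-action pairs, an auxiliary model, an escape event and a concentration bound. We give a proof that needs none of these. It consists of two short inductions, a telescoping sum and Markov's inequality. The same argument lowers the bound to $\tilde O(|S||A|H^5/\epsilon)$, and it shows that the algorithm need never stop updating its belief.

## 1. Introduction

A Bayesian agent in an unknown environment has a well-defined optimal way to explore, but it usually cannot compute it. Kolter and Ng (2009) showed that a cheap substitute is almost as good. Their algorithm, BEB, plans in the mean of its current belief and adds a bonus of order $1/n$ to a state-action pair with count $n$. With high probability, its value falls noticeably short of the Bayesian optimum on only polynomially many steps.

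In this paper we give a direct proof of their theorem. It rests on one observation: adding a count to a Dirichlet distribution of total count $n$ leaves every predicted probability at least $n/(n+1)$ times what it was. One consequence is that BEB's internal value is optimistic. Another is that the internal value loses only $O(1/n)$ per step, beyond the reward actually collected. Adding up these losses proves the theorem.

Section 2 fixes notation and reviews earlier analyses. Section 3 states the algorithm and its guarantee, and Section 4 gives the proof. Section 5 uses two small domains to explain the conventions under which the theorem must be read, and Section 6 concludes.

## 2. Preliminaries

We consider a Markov Decision Process (MDP) with finite state and action sets $S$ and $A$, known rewards $R(s,a)\in[0,1]$, unknown transitions, and horizon $H$. The agent has one unbroken stream of experience $s_1,a_1,s_2,a_2,\dots$, and its state is never reset. For a distribution $P$ and a function $f$ on $S$, we write $Pf=\sum_{s'}P(s')f(s')$.

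### 2.1. Bayesian Reinforcement Learning

A belief $b$ is a family of Dirichlet counts $\alpha(s,a,s')\ge0$ with totals $\alpha_0(s,a)=\sum_{s'}\alpha(s,a,s')>0$. It predicts

$$P(s'|b,s,a)=\frac{\alpha(s,a,s')}{\alpha_0(s,a)}.$$

Fix a threshold $M\le\infty$. After a transition $(s,a,s')$, the count $\alpha(s,a,s')$ increases by one, unless $\alpha_0(s,a)>M$. In that case we call the pair *frozen*, and the belief stays as it is. We write $b^{s'}$ for the resulting belief, leaving $(s,a)$ implicit. Exact Bayesian updating is the case $M=\infty$.

The Bayesian value $V_h^\pi(b,s)$ is the expected reward of a policy $\pi$ over $h$ steps, when each transition is drawn from the belief current at that step. The optimal value is given by $V^\star_0=0$ and

$$V_h^\star(b,s)=\max_a\Big\{R(s,a)+\sum_{s'}P(s'|b,s,a)\,V^\star_{h-1}(b^{s'},s')\Big\}.\tag{1}$$

### 2.2. PAC-MDP Analyses

Kolter and Ng follow the PAC-MDP method of Kearns and Singh (2002), Kakade (2003), and Strehl and Littman (2008). They first prove optimism from an $L_1$ estimate for Dirichlet updates. They then define a set of known pairs and a hybrid reward function, and prove an "induced inequality" involving the probability of leaving that set. Finally, they invoke a Hoeffding bound to limit how often this probability is large.

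Later work on near-Bayesian guarantees keeps this structure. Araya-López et al. (2012) report repairable errors in the original proof, and they analyze discounted BEB and their own algorithm through a mixed value function and a revised induced inequality. Kawaguchi and Araya-López (2013) and Lee et al. (2018) apply the same method to other algorithms.

We borrow instead from regret analysis, where it is standard to telescope Bellman errors and sum the bonuses (e.g., Azar et al., 2017). Zhang et al. (2020) obtain PAC-MDP bounds in this way by discarding errors below a threshold; see also Simchowitz and Jamieson (2019). Our passage from expectation to high probability is the classical restart argument associated with Khas'minskii (1959). To our knowledge, the new parts are the multiplicative estimate in Lemma 3, which makes this route short for BEB, and the resulting bound.

## 3. The BEB Algorithm and Theoretical Results

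With $\beta=2H^2$, the internal value function of BEB is given by $\tilde V_0=0$ and

$$\tilde V_h(b,s)=\max_a\Big\{R(s,a)+\frac{2H^2}{1+\alpha_0(s,a)}+\sum_{s'}P(s'|b,s,a)\,\tilde V_{h-1}(b,s')\Big\}.\tag{2}$$

With $h$ steps to go, BEB takes any maximizing action in (2) for its current belief. It then updates the belief and plans again.

Let $\mathcal A_t$ be the policy followed from time $t$, and let $E_t$ denote expectation given the history up to $s_t$. The original statement leaves two conventions implicit. Its proof uses both, and Section 5 shows that the statement is false without them.

**(C1) Probabilities are Bayesian.** Given the history and $a_t$, the next state has law $P(\cdot|b_t,s_t,a_t)$. For $M=\infty$, this is exactly the law obtained by drawing the MDP from the prior. The original proof uses this convention when it computes an escape probability under the belief and then counts actual escapes with it.

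**(C2) The policy being evaluated is the one executed.** The policy $\mathcal A_t$ is evaluated over a horizon $h_t\le H$ known at time $t$, and the next $h_t$ actions are BEB's choices with $h_t,h_t-1,\dots,1$ steps to go. The original proof uses this convention when it identifies the agent's behavior, up to the first escape, with the optimal finite-horizon policy of (2).

The standard way to meet (C2) is the repeating clock $h_t=H,H-1,\dots,1,H,\dots$, as in Kakade (2003). Kolter and Ng write $H$ for the horizon throughout. We allow every clock that satisfies (C2), including $h_t\equiv H$ whenever it does. Under these conventions,

$$V^{\mathcal A_t}_{h_t}(b_t,s_t)=E_t\sum_{i=0}^{h_t-1}R(s_{t+i},a_{t+i}).$$

**Theorem 1.** *Let $0<\epsilon<H$, $0<\delta<1$ and $4H^3/\epsilon\le M\le\infty$. Run BEB with $\beta=2H^2$ from any belief and state. With probability at least $1-\delta$,*

$$V^{\mathcal A_t}_{h_t}(b_t,s_t)\ \ge\ V^\star_{h_t}(b_t,s_t)-\epsilon$$

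*holds for all but at most*

$$m=\left\lceil\frac{12|S||A|H^5}{\epsilon}\Big(1+\ln\frac{6H^5}{\epsilon}\Big)\right\rceil\left\lceil\log_2\frac1\delta\right\rceil$$

*time steps.*

The theorem of Kolter and Ng is the case $M=4H^3/\epsilon$. In the usual range $\epsilon\le1$ we have $1+\ln(6H^5/\epsilon)\le5H/\epsilon$. We may also assume $|A|\ge2$, since otherwise there is only one policy. Hence

$$m=O\left(\frac{|S||A|H^6}{\epsilon^2}\log\frac{|S||A|}{\delta}\right),\tag{3}$$

which is their bound. Section 4.2 extends (3) to $1<\epsilon<H$, and for $\epsilon\ge H$ there is nothing to prove.

## 4. Proof of the Main Result

The idea is to treat $\tilde V$ as a promise of future reward. The promise is at least the Bayesian optimum, and at each step BEB keeps it up to a small loss. Apart from an allowance of $\epsilon/(2H)$ per step, these losses have a bounded total on every trajectory. A step at which BEB is not $\epsilon$-optimal must anticipate losses of more than $\epsilon/2$ within the next $H$ steps, so such steps are few.

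### 4.1. Proof of Theorem 1

We need one fact about Dirichlet counts. If $b'$ arises from $b$ by at most $k$ updates, where $k\ge1$, then

$$P(s'|b',s,a)\ \ge\ \frac{\alpha(s,a,s')}{\alpha_0(s,a)+k}\ \ge\ \Big(1-\frac{k}{1+\alpha_0(s,a)}\Big)P(s'|b,s,a),\tag{4}$$

where the counts are those of $b$.

The first lemma is optimism. Its statement and induction hypothesis are due to Kolter and Ng, and (4) reduces the induction step to one line.

**Lemma 2.** *For all $b$, $s$ and $h\le H$, we have $V_h^\star(b,s)\le\tilde V_h(b,s)$.*

*Proof.* We show by induction on $h$ that $V_h^\star(b',\cdot)\le\tilde V_h(b,\cdot)$ whenever $b'$ arises from $b$ by at most $H-h$ updates. This is clear for $h=0$.

For $h\ge1$, fix $(s,a)$, and let $P$ and $P'$ be the predictions of $b$ and $b'$ at this pair. Put $f(s')=V^\star_{h-1}((b')^{s'},s')\in[0,H]$. By (4) with $k=H$,

$$P'f-Pf=(P-P')(H-f)\le\frac{H^2}{1+\alpha_0(s,a)}.$$

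By induction, $f\le\tilde V_{h-1}(b,\cdot)$. So $R(s,a)+P'f$ is at most the expression in braces in (2). Maximize over $a$. $\square$

The second lemma bounds the loss in one step. Set $\kappa=3H^4$ and $N=2H\kappa/\epsilon$, and define

$$c(n)=\begin{cases}\kappa/(1+n)&\text{if } n\le M\text{ and }1+n\le N,\\[2pt] 0&\text{otherwise.}\end{cases}$$

**Lemma 3.** *Let $1\le h\le H$, let $a$ attain the maximum in (2), and let $n=\alpha_0(s,a)$. Then*

$$\tilde V_h(b,s)\le R(s,a)+\sum_{s'}P(s'|b,s,a)\,\tilde V_{h-1}(b^{s'},s')+\frac{\epsilon}{2H}+c(n).$$

*Proof.* If $n>M$, then $b^{s'}=b$ and the bonus is at most $2H^2/M\le\epsilon/(2H)$, so the claim follows from (2).

Otherwise let $\lambda=n/(1+n)$. The update affects only the pair $(s,a)$. It leaves each transition probability at least $\lambda$ times its old value, by (4), and the same is true of the bonus. All terms in (2) are nonnegative, so induction on $k$ gives

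$$\tilde V_k(b^{s'},\cdot)\ge\lambda^k\,\tilde V_k(b,\cdot).$$

Now $1-\lambda^k\le k/(1+n)$ and $\tilde V_k\le3H^2k$. Therefore deleting the bonus from (2) and replacing $\tilde V_{h-1}(b,s')$ by $\tilde V_{h-1}(b^{s'},s')$ loses at most

$$\frac{2H^2+3H^2(H-1)^2}{1+n}\le\frac{\kappa}{1+n}.$$

The right side equals $c(n)$ if $1+n\le N$, and is less than $\epsilon/(2H)$ otherwise. $\square$

*Proof (of Theorem 1).* Let $c_t=c(n_t)$, where $n_t$ is the total count of $(s_t,a_t)$ in $b_t$. If $c_t>0$ on the $j$-th visit to a pair, then all earlier visits to it were counted, so $j\le1+n_t\le N$. Thus, on every trajectory,

$$\sum_t c_t\ \le\ |S||A|\sum_{1\le j\le N}\frac{\kappa}{j}\ \le\ C:=|S||A|\,\kappa\,(1+\ln N).\tag{5}$$

Apply Lemma 2, and then apply Lemma 3 at each of the next $h_t$ steps. By (C1) and (C2) the terms telescope, giving

$$V^\star_{h_t}(b_t,s_t)\ \le\ \tilde V_{h_t}(b_t,s_t)\ \le\ V^{\mathcal A_t}_{h_t}(b_t,s_t)+\frac\epsilon2+E_t\sum_{i=0}^{H-1}c_{t+i}.\tag{6}$$

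Call $t$ *bad* if the inequality in the theorem fails at $t$. This is determined by the history up to $s_t$. At a bad time, the last term of (6) exceeds $\epsilon/2$. Each $c_u$ occurs in at most $H$ of these terms, so for every time $\tau\ge0$, with $E_0$ the unconditional expectation,

$$E_\tau\,\#\{t>\tau: t\text{ is bad}\}\ \le\ \frac2\epsilon\,E_\tau\sum_{t>\tau}\sum_{i=0}^{H-1}c_{t+i}\ \le\ \frac{2HC}{\epsilon}.$$

Let $\ell=\lceil4HC/\epsilon\rceil$. By Markov's inequality, after any history the probability of at least $\ell$ further bad steps is at most $1/2$. Apply this at the start, and then to the histories ending at the $\ell$-th bad step, the $2\ell$-th, and so on. The probability of at least $k\ell$ bad steps is therefore at most $2^{-k}$. Taking $k=\lceil\log_2(1/\delta)\rceil$ gives $k\ell=m$. $\square$

### 4.2. Variants

The proof of Theorem 1 is complete. The following remarks cover variations of the original statement.

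*Truncated bonus.* The proof of Kolter and Ng replaces the bonus by $\min\{2H^2/(1+\alpha_0),H\}$. Our argument also covers this version. Lemma 2 still holds because $P'f-Pf\le H$. In Lemma 3, the new bonus is still at least $\lambda$ times the old one, and now $\tilde V_k\le3Hk$. So we may take $\kappa=3H^3$.

*Large $\epsilon$.* Whenever $\kappa=O(H^3)$, the proof gives

$$m=O\Big(\frac{|S||A|H^4}{\epsilon}\,\log\frac{2H^4}{\epsilon}\,\log\frac2\delta\Big),$$

which implies (3) for every $\epsilon<H$. This settles the truncated bonus. Appendix A obtains $\kappa=O(H^3)$ for the untruncated bonus too, a refinement that is not needed for $\epsilon\le1$.

*Evaluation without freezing.* One may let the agent freeze its counts, but compute the two values in Theorem 1 with exact updates from $b_t$. Lemma 2 is unaffected. Along a common path of at most $H$ steps, the two update rules differ only at frozen pairs, and by at most $H$ counts. By (4), their predictions are within total variation distance $H/M$. The value of $\mathcal A_t$ therefore changes by at most $H\cdot H\cdot H/M\le\epsilon/4$. So (6) holds with $3\epsilon/4$ in place of $\epsilon/2$, and the theorem holds with $2m$ in place of $m$.

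## 5. Example Domains

Two domains with states $x$ and $y$ show why the conventions are needed. In both, the agent starts at $x$, and $H=2$, $\epsilon=1/4$, $M=128$. One pair, whose action we call *probe*, has reward $0$ and count $6$, hence bonus $8/7$. All other pairs have count $130$, hence are frozen with bonus $8/131$. With one step to go, BEB prefers probing even to a reward of $1$.

**The evaluated policy must be executed.** At $x$, *wait* pays $2/3$ and stays, *cash* pays $1$ and moves to $y$, and *probe* also moves to $y$. Every action at $y$ pays $0$ and returns to $x$. All counts are on the correct successors, so $V_2^\star(b,x)=5/3$.

An agent that always acts as though two steps remain waits forever. It earns $4/3$ in every two steps, and its perpetually postponed plan (wait, probe) is worth $2/3$. By either measure, every step is bad.

In fact, no deterministic agent is $\epsilon$-optimal on all but finitely many sliding two-step windows. An $\epsilon$-optimal window starting at $x$ must be (wait, cash), and then the next window also starts at $x$ and earns only $1$.

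**The transitions must follow the belief.** Now let $y$ be absorbing, with two actions: *probe*, and one that pays $1$. Both actions at $x$ pay $0$ and have count $65$ on each successor. From $x$ with two steps to go, the Bayesian optimum is $1/2$ and the value of BEB is $0$. With the repeating clock, every second step is thus bad until $y$ is reached. In the fixed MDP where $x$ never leads to $y$, there are infinitely many bad steps.

Drawing the MDP from the prior does not restore the theorem if the belief is frozen. The two exit probabilities are then independent $\mathrm{Beta}(65,65)$ variables, and both are below $1/T$ with probability $\Omega(T^{-130})$. In that event, for $T\ge2$, the agent stays at $x$ for $T$ steps with probability at least $1/4$. The number of bad steps therefore has a tail that decays at most polynomially, which rules out a bound logarithmic in $1/\delta$. For an MDP drawn from the prior one should keep updating, and Theorem 1 with $M=\infty$ then applies.

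## 6. Conclusion

We have derived the near-Bayesian guarantee for BEB from one inequality on Dirichlet counts, without comparing the agent to an auxiliary model. Charging each visit its own $O(1/n)$ loss shortens the proof, makes the bound nearly linear in $1/\epsilon$, and removes the need to freeze the belief. We do not know the best possible dependence on $H$. It would also be useful to know which structured priors satisfy an analogue of (4).

## A. A Technical Refinement

We show that Lemma 3 holds with $\kappa=26H^3$ for the untruncated bonus. This is used only in the remark on large $\epsilon$ in Section 4.2.

Fix an unfrozen pair $(s,a)$ with count $n$. Write $P_{x,u}=P(\cdot|b,x,u)$, $P=P_{s,a}$, $\lambda=n/(1+n)$, $W_k=\tilde V_k(b,\cdot)$ and $\rho=3H^2$. Rewards including the bonus lie in $[0,\rho]$, so $W_k\le W_{k-1}+\rho$. Let $d:S\to[1,H]$ satisfy

$$d(s)=1,\qquad d(x)=\min\{H,\ 1+\min_uP_{x,u}d\}\quad(x\ne s).$$

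Such a function exists by monotone iteration from $d\equiv1$.

First, for $k\le H$,

$$W_k(x)\ge PW_k-\rho\,d(x).\tag{7}$$

This is clear if $k=0$ or $d(x)=H$. Otherwise play $a$ if $x=s$, and the minimizing $u$ if $x\neq s$. Induction gives $W_k(x)\ge PW_{k-1}-\rho(d(x)-1)$, which implies (7).

Next, fix the observed successor $y$. Let $D_k=W_k-\tilde V_k(b^y,\cdot)$ and $\theta=2\rho\,d(y)/(n\,Pd)$. We claim that, for $k\le H$,

$$D_k(x)\le\theta\,(k+H-d(x)).\tag{8}$$

This is clear for $k=0$. For $k\ge1$, let $u$ attain $W_k(x)$. If $(x,u)\ne(s,a)$, then $D_k(x)\le P_{x,u}D_{k-1}$, and (8) follows by induction from $d(x)\le1+P_{x,u}d$.

If $(x,u)=(s,a)$, the new prediction is $P'=\lambda P+(1-\lambda)\mathbf 1_y$, and the bonus falls by at most $(1-\lambda)\rho$. By (7) and induction,

$$\begin{aligned}D_k(s)&\le(1-\lambda)\rho+(1-\lambda)\big(PW_{k-1}-W_{k-1}(y)\big)+P'D_{k-1}\\&\le2(1-\lambda)\rho\,d(y)+\theta\,(k-1+H-\lambda Pd)\\&=\theta\,(k+H-1).\end{aligned}$$

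This proves (8).

Thus $D_{h-1}(y)\le2H\theta$, and its average over $y\sim P$ is at most $12H^3/n$. That average is also at most $3H^3$, so it is at most $24H^3/(1+n)$. Adding the bonus gives a total loss of at most $26H^3/(1+n)$, and the proof of Lemma 3 concludes as before. $\square$
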